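# The Minimax Regret of Low-Rank Cascading Bandits Is Linear in the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning agent shows lists of $K$ out of $L$ items to $u$ users and observes cascade feedback. We assume that the matrix of click probabilities has rank at most $r$, with no known features and no gap, incoherence or conditioning assumption. Counting parameters suggests a regret of $\sqrt{r(u+L)T}$ over $T$ rounds, which is the optimal rate for $r$ clusters. We show that this rate is unattainable for rank $r$, and we determine the correct dependence on the rank. Regret $\tilde O(Kr\sqrt{(u+L)T})$ is achievable on every instance. For $u=L$, fixed $K$ and long horizons, every algorithm has worst-case regret at least $\min\{r,\sqrt u\}^{1-o(1)}\sqrt{uT}$. The bounds agree up to logarithmic factors when $u\ge r^{O(\log\log r)}$. Both are new even for $K=1$. The upper bound is information-theoretic.

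## 1. Introduction

In the cascade model, a user reads a ranked list from the top and leaves at the first attractive item. One user gives too little feedback to explore a large catalog, so a recommender has to transfer what it learns between users. The basic question is how much this transfer can save.

Li (2017) studied the question through online clustering. In that model users form separated clusters, and click probabilities are linear in known item features that satisfy a diversity condition. In practice users are rarely identical, and features must be learned. The experiments of that paper, for instance, obtain features from a singular value decomposition of held-out ratings. On a fixed catalog, clusters and linear features both imply that the user–item matrix has low rank. This is the standard premise of collaborative filtering, and it is the only structure we assume.

A rank-$r$ matrix has about $r(u+L)$ parameters, so one expects regret $\sqrt{r(u+L)T}$. Lu and Zhang (2026) attained this rate for $r$ clusters and $K=1$. For general rank the optimal regret has remained open (Jain and Pal 2023; Pal et al. 2023).

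We prove that the optimal dependence on the rank is $r$ rather than $\sqrt r$. Our algorithm has regret $\tilde O(Kr\sqrt{(u+L)T})$ on every rank-$r$ matrix, and our lower bound nearly matches it for fixed $K$ and comparable $u$ and $L$. Low rank is therefore polynomially harder than clustering. When $u=L$ and $r=\sqrt u$, the matrix has only about $u^{3/2}$ parameters for its $u^2$ entries. Even so, in the worst case no algorithm improves by more than a factor $u^{o(1)}$ on serving every user separately.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the algorithm, the bounds and their limits. Section 5 concludes, and the appendices contain the full proofs.

## 2. Related Work

Cascading bandits are due to Kveton et al. (2015) and Combes et al. (2015). Vial et al. (2022) found the minimax rate for one user. Gentile, Li and Zappella (2014) introduced online clustering of linear bandits, Li (2017) brought it to cascade feedback, and Li et al. (2025) weakened its diversity conditions. These clustering results allow changing items but need known features and separated clusters. We fix the catalog and need neither.

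For $m$ clusters without features and with $K=1$, Pal et al. (2023) obtained $\tilde O(\sqrt{(u+L)T})$ for constant $m$ under incoherence. Lee et al. (2023) removed incoherence, with upper bound $\tilde O(\sqrt{m^3(u+L)T})$ and lower bound $\Omega(\sqrt{m(u+L)T})$. Lu and Zhang (2026) closed this gap. For low rank, Jain and Pal (2023) obtained order $\sqrt T$ at rank one and $T^{2/3}$ in general. Jedra et al. (2024) obtained $\mathrm{poly}(r)(u+L)^{3/4}\sqrt T$. These low-rank guarantees rely on incoherence and conditioning. We know of no earlier lower bound that exceeds the parameter count.

Our proofs borrow several ideas. The lower bound uses the graphs of Ruzsa and Szemerédi (1978), built from the sets of Behrend (1946), and a variant in the style of Fischer et al. (2002). The upper bound follows the spirit of graph containers (Kleitman and Winston 1982). It also uses Bayesian duality as in Bubeck et al. (2015), outlier removal as in Dunagan and Vempala (2004), Kalman gains, and the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

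## 3. Problem Setup

There are $u$ users, $L$ items and an unknown matrix $M\in[0,1]^{u\times L}$. User $i$ has a known feasible set $D_i\subseteq[L]$ of at least $K$ items.

In round $t$ a user $i_t$ arrives, and the agent shows an ordered list $X_t$ of $K$ distinct items from $D_{i_t}$. Each listed item $a$ is attractive with probability $M_{i_ta}$, independently of everything else. The agent observes the position of the first attractive item, if there is one. We make two assumptions.

**Low rank.** The matrix $M$ has rank at most $r$.

**User uniformness.** The users $i_t$ are independent and uniform on $[u]$.

User $i$ clicks on a list $X$ with probability $f_i(X)=1-\prod_{a\in X}(1-M_{ia})$. The agent knows $u,L,K,r,T$, and its regret is

$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_X f_{i_t}(X)-f_{i_t}(X_t)\Big),$$

where the maximum is over feasible lists. The minimax regret is the smallest worst-case value of $R(T)$ over all algorithms.

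## 4. Algorithm and Results

### Notations

Let $n=u+L$ and $\Lambda=\lceil c_0\ln(nT)\rceil$, where $c_0$ is a large absolute constant. Put

$$H=\Lambda^{28}r^2n,\qquad \varepsilon=\sqrt{H/T}.$$

An *entry* is a pair $e=(i,a)$. Showing $a$ to user $i$ in the first position yields a *sample* of $e$, which is a Bernoulli variable with mean $M_e$.

### Algorithm

For each user the algorithm keeps a set $A_i$ of accepted items and a set $B_i$ of undecided items.

> **Algorithm 1: Cover-cascade**
>
> 1. Set $A_i=\emptyset$ and $B_i=D_i$ for all $i$.
> 2. For $\Delta=1/2,1/4,\dots$, as long as $\Delta\ge\varepsilon$:
>    - Run Complete$(E,\Delta,\varepsilon/\Delta)$ on $E=\{(i,a):a\in B_i\}$. When user $i$ arrives, show the next requested item first, if any. Then show $A_i$ and fill the list from $B_i$.
>    - For each $i$, let $\hat w_i$ be the $(K-|A_i|)$-th largest estimate in $B_i$. Move items with estimate above $\hat w_i+2\Delta$ to $A_i$. Delete items with estimate below $\hat w_i-2\Delta$.
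> 3. In all remaining rounds, show $A_i$ and fill the list from $B_i$.

The updates preserve $|A_i|<K\le|A_i|+|B_i|$, so these lists exist. The difficulty is that $E$ can be an irregular, sparse set, and entries outside it are too costly to sample. The following lemma handles every such set.

**Lemma 1.** *Suppose $T\ge\Lambda^{30}r^2n$. Let $E$ be any set of entries, and let $\Delta,\phi\in[1/T,1]$ with $\Delta$ a power of two. There is a procedure* Complete$(E,\Delta,\phi)$ *that requests samples only from $E$ and ends within $H/(\phi\Delta^2)$ rounds. With probability at least $1-T^{-2}$, all but $\phi u$ users have every one of their entries in $E$ estimated within $\Delta$.*

### Analysis

Throughout, $c$ denotes a sufficiently large absolute constant.

**Theorem 2.** *For all feasible sets and every $M$ of rank at most $r$, Cover-cascade satisfies*

$$R(T)\le cKr\sqrt{(u+L)T}\,\ln^{15}\big((u+L)T\big).$$

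**Theorem 3.** *Let $D_i=[L]$ for all $i$, and put $n_0=\min\{u,\lfloor L/K\rfloor\}$ and $\bar r=\min\{r,\sqrt{n_0}\}$. Suppose $\bar r\ge c$ and $T\ge n_0^8$. For every algorithm, the worst-case regret over matrices of rank at most $r$ satisfies:*

*(a) $R(T)\ge \bar r\,e^{-c\sqrt{\ln\bar r}}\sqrt{n_0T}$;*

*(b) $R(T)\ge\dfrac{r}{c\ln r}\sqrt{n_0T}$, provided that $n_0\ge r^{1+\log_2\log_2r}$.*

**Corollary 4.** *Fix $K$, and let $u=L$, $D_i=[L]$, $r\ge c$ and $u^8\le T\le u^{O(1)}$. As $u\to\infty$, the minimax regret is*

$$\min\{r,\sqrt u\}\,\sqrt{uT}\cdot u^{\pm o(1)}.$$

*If $\lfloor u/K\rfloor\ge r^{1+\log_2\log_2r}$, it is $\tilde\Theta(r\sqrt{uT})$.*

**Proof sketch for Theorem 2.** Least squares on about $r^2n/\Delta^2$ samples leaves a residual of rank at most $2r$ and mean square well below $\Delta^2/r$. This residual can still have rare large entries, and these may be the users' best items. We enclose almost all of them in half of $E$ and recurse on that half.

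To find this half, we first allow the agent some advice: very noisy copies of the vectors of items at which large errors were found. A copy carrying about $k$ bits is sent with probability about $1/k$. A log-determinant argument shows that few copies are needed before most such item vectors lie in known ellipsoids. Each user's own samples then certify that most of that user's residual entries are small. Finally we remove the advice. It carries little information, so after seeing more large errors the agent can replace it by a draw from its posterior. $\square$

**Proof sketch for Theorem 3.** Attach users and items to the vertices of a $d$-regular graph whose edges are colored by slightly more than $d$ induced matchings. Users and items secretly pick edges at their vertices. A user likes an item when their edges have the same color, which is a low-rank rule.

A second low-rank term makes every pair expensive unless its two vertices are adjacent. On adjacent pairs, equal colors force equal edges. A user therefore has $d^2$ cheap items, about one of which is liked, and has to search them essentially alone. This costs $d\sqrt{uT}$ when $u\le L/K$, with $d$ close to $r$. $\square$

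### Extension to Clusters with Feasible Sets

The same arguments apply to clustering when users have different feasible sets.

**Theorem 5.** *Suppose $M$ has at most $m$ distinct rows. Theorem 2 holds with $r=m$. For suitable known feasible sets $D_i$, both bounds of Theorem 3 hold with $r=m$ within this smaller class.*

For $K=1$ and $u=L$, the dependence on the number of clusters thus changes from $\sqrt m$ with a common item set (Lu and Zhang 2026) to $\min\{m,\sqrt u\}^{1-o(1)}$.

### Discussions

If item features were known, separate linear bandits would give $\tilde O(\sqrt{ruT})$ for $K=1$ (Chu et al. 2011). For $u=L$ and $r\le\sqrt u$, learning the features online therefore costs a further factor of about $\sqrt r$. Our hard instances are ill-conditioned, so better rates remain possible for well-conditioned matrices.

The results have several limits. One subroutine is an optimal strategy of a finite but very large game, so the algorithm is not efficient and we report no experiments. We have not optimized the factor $K$, the logarithms, or the horizon required in Theorem 3. When $u$ and $L$ differ greatly, our two bounds leave a gap.

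## 5. Conclusions

We replaced separated clusters and known features by a single low-rank assumption. For comparable numbers of users and items, the minimax regret grows linearly with the rank until $r\approx\sqrt u$, where the worst-case benefit of collaboration essentially ends. An efficient algorithm and the exact rate for unbalanced matrices remain open.

## A. Proof of Theorem 2

We may assume $T\ge\Lambda^{30}r^2n$, since otherwise the claimed bound exceeds $T$.

Call a quantity *polynomial* if it is at most $T^{O(1)}$, and *negligible* if it is at most $T^{O(1)}e^{-\Omega(\Lambda)}$. The abbreviation *w.h.p.* means "except with negligible probability". The implicit constants are absolute and do not depend on $c_0$. We choose $c_0$ so large that every negligible quantity below is at most $T^{-2}$, and every polynomial quantity has logarithm at most $\Lambda/100$.

### From Lemma 1 to the regret

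Call a user *spoiled* once one of that user's estimates errs by more than the current $\Delta$. Let $w_i$ be the $K$-th largest value of $M_{ia}$ over $D_i$.

For an unspoiled user, accepted items have value above $w_i$ and deleted items have value below $w_i$. Indeed, if this holds before a phase, then $w_i$ is the $(K-|A_i|)$-th largest value in $B_i$. Hence $|\hat w_i-w_i|\le\Delta$, and the update preserves the property. Every item left in $B_i$ is within $4\Delta$ of $w_i$.

The function $f_i$ is 1-Lipschitz in each click probability. So a user who is unspoiled at the start of phase $\Delta$ loses at most $16K\Delta$ in every later visit, even if that user is spoiled afterwards.

Phase $\Delta$ lasts at most $H/(\varepsilon\Delta)$ rounds, so unspoiled users lose at most $16KH/\varepsilon=16K\varepsilon T$ during it. It spoils at most a fraction $\varepsilon/\Delta$ of the users, whose later expected loss is at most $16K\varepsilon T$. After the last phase, unspoiled users lose at most $16K\varepsilon$ per round. Failures of Lemma 1 contribute $O(1)$. There are at most $\Lambda$ phases, so

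$$R(T)=O(K\Lambda\varepsilon T)=O\big(K\Lambda^{15}r\sqrt{nT}\big).\qquad\square$$

### Proof of Lemma 1

A *batch* is a list of requests fixed before any of them is served. A *probe of weight $k$* averages $k\Lambda/\Delta^2$ samples of one entry. Its error is sub-Gaussian with variance parameter $\Delta^2/k$, and by Hoeffding's inequality it is at most $\Delta/(8\sqrt k)$ w.h.p.

A set $E$ involving $u'$ users is *balanced* if each of them has at most $2|E|/u'$ entries. The main step is the next lemma, which is proved in Appendix C.

**Lemma 6.** *Let $E$ be balanced and let $d\le u'$. Let $F\subseteq E$ be partitioned into at most $|E|/d$ sets, called columns, each consisting of at most $d$ entries of one item. Let $\hat M\in[0,1]^{u\times L}$ have rank at most $r$, and let $\tau\in[\Delta,1]$. All of these are known. Put $Z=(M-\hat M)/\tau$, and call a pair $(M,\nu)$ tame if $M$ has rank at most $r$ and:*

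1. *$\nu$ is a distribution on $\{e\in F:|Z_e|\ge1/2\}$;*
2. *for some set $G$ omitting at most $u'/\Lambda^5$ of the $u'$ users, the sum of $Z_e^2$ over the entries of users in $G$ is at most $d/(r\Lambda^8)$ in every column.*

*There is a randomized procedure* Cover *that receives $n_1=\lceil\Lambda^{15}r^2u'/d\rceil$ independent draws from $\nu$ and requests one batch of probes in $F$, of total weight at most $\Lambda^{16}r^2$ per user. It returns $C\subseteq F$ with $|C|\le|E|/\Lambda^3$. For every tame pair, $\mathbb E\,\nu(C)\ge3/4$.*

Put $s=\phi u/\Lambda^2$. The following procedure takes a balanced set $E$ with $u'\ge s$ users.

> **Algorithm 2: Halve**
>
> 1. Let $d=\lceil|E|/(16L)\rceil$. Cut each item's entries into columns of exactly $d$ entries, leaving fewer than $d$ over. Let $F$ be the union of the columns.
> 2. Sample $\Lambda^{14}r^2(u'+L)/\Delta^2$ independent uniform entries of $E$. Compute the least-squares fit $\hat M$ over a minimal entrywise $T^{-2}$-net of the matrices in $[0,1]^{u'\times L}$ of rank at most $r$. Set the other rows of $\hat M$ to zero.
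> 3. Let $\eta=1/(r\Lambda^9)$. Consider $k=1,4,16,\dots$, up to the first value at least $1/\eta$. In each column, probe $\lceil\Lambda^2/(\eta k)\rceil$ independent uniform entries with weight $k$. Remove the column from $F$ if some probe differs from $\hat M$ by at least $\Delta/(2\sqrt k)$.
> 4. Let $s_1=s/(2\Lambda^5)$. For each $\tau=1,1/2,\dots,\Delta$, repeat the following $\Lambda$ times:
>    - Probe $\lceil2n_1|E|/s_1\rceil$ independent uniform entries of $E$ with weight one. Accept those in $F$ whose probe differs from $\hat M$ by at least $3\tau/4$.
>    - If at least $n_1$ are accepted, give the first $n_1$ to Cover and remove its output from $F$.
> 5. Return $\hat M$ and $F$.

**Lemma 7.** *Halve uses at most $\Lambda^2$ batches, and $\mathbb E|E\setminus F|\le|E|/2$. W.h.p., at most $s$ entries of $F$ have error at least $\Delta$, and no batch requests more than $Q=\Lambda^{22}r^2n/(s\Delta^2)$ samples from one user.*

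**Proof.** Write $z_e=|M_e-\hat M_e|/\Delta$. Note that $d\le u'$ and $|E|/d\le16L$.

*Removed entries.* Step 1 leaves out at most $|E|/16$ entries. Rounding the factors of a singular value decomposition shows that the net has log-cardinality $O(r(u'+L)\Lambda)$. By Lemma 9, the average of $z_e^2$ over $E$ has expectation $O(1/(r\Lambda^{13}))$.

W.h.p., step 3 removes a column only if an entry probed at some level $k$ has $z_e\ge1/(4\sqrt k)$. By Markov's inequality and a union bound, this has probability at most $O(\Lambda^3/\eta)$ times the column's average of $z_e^2$. So step 3 removes $O(|E|/\Lambda)$ entries in expectation. Step 4 calls Cover at most $\Lambda^2$ times and removes at most $|E|/\Lambda$ entries. The expected total is below $|E|/2$.

*Accuracy.* Suppose more than a fraction $\eta k/\Lambda$ of a column has $z_e\ge k^{-1/2}$, for some level $k$. Then step 3 removes the column w.h.p. Every surviving column therefore satisfies

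$$\frac1d\sum_e\min\{z_e^2,1\}\le\eta+\sum_k\frac4k\cdot\frac{\eta k}{\Lambda}\le5\eta.\tag{1}$$

We show by induction that, w.h.p., at most $2s_1$ entries of $F$ have error at least $\tau$ after level $\tau$ of step 4.

At the start of that level, let $G$ be the set of users with no entry in $F$ of error at least $2\tau$. It omits at most $2s_1\le u'/\Lambda^5$ users, and none when $\tau=1$. For entries in $F$ of users in $G$ we have $Z_e^2\le4\min\{z_e^2,1\}$. So (1) gives the second tameness condition throughout the level.

Let $p_e$ be the probability that a probe of $e\in F$ is accepted. It is at least $1/2$ when the error is at least $\tau$, and negligible when the error is below $\tau/2$. Let $\mu$ be the sum of $p_e$ over the entries of $F$ with error at least $\tau/2$, and let $\nu_e=p_e/\mu$ on those entries.

If $\mu>s_1$, then w.h.p. at least $n_1$ entries are accepted. The input to Cover is then within negligible total variation distance of independent draws from $\nu$. By Lemma 6, the next value of $\mu$ has expectation at most $\mu/2$. Since $\mu$ never increases, it exceeds $s_1$ after $\Lambda$ repetitions with probability at most $2^{-\Lambda}|E|/s_1$, which is negligible. This completes the induction.

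*Requests.* Steps 2 and 3 take one batch each, and each repetition in step 4 takes two. By balance, the expected numbers of samples requested from one user are:

- $O(\Lambda^{14}r^2n/(u'\Delta^2))$ in step 2;
- $O(\Lambda^{13}rL/(u'\Delta^2))$ in step 3;
- $O(\Lambda^{21}r^2n/(s\Delta^2))$ in each scan of step 4.

Each count is a sum of independent terms of size $O(r\Lambda^{10}/\Delta^2)$, so it is at most $Q$ w.h.p. by Chernoff's bound. Cover requests at most $\Lambda^{17}r^2/\Delta^2\le Q$ samples per user. $\square$

The procedure Complete repeats the following $\Lambda$ times. It groups users by the integer part of the binary logarithm of their number of remaining entries. This gives at most $\Lambda$ balanced sets. Groups with fewer than $s$ users receive arbitrary final estimates. The other groups run Halve in parallel, take $\hat M$ as final on $F$, and keep $E\setminus F$ for the next repetition.

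The expected number of entries left at the end is at most $uL2^{-\Lambda}$, so none is left w.h.p. Also w.h.p., at most $\Lambda^2s=\phi u$ users receive an inaccurate estimate.

Each batch is given $\lceil2uQ\rceil$ rounds. Since $Q\ge\Lambda$, every user arrives at least $Q$ times in these rounds w.h.p. If a batch is not fully served, Complete stops with arbitrary estimates. The total time is at most $3uQ\Lambda^3\le H/(\phi\Delta^2)$. This proves Lemma 1. $\square$

### Proof of Corollary 4

Replace Complete by one weight-one probe of every entry of $E$. The regret argument above then applies with $H=O(uL\Lambda)$ and gives $\tilde O(K\sqrt{uLT})$. Take the better of this algorithm and Cover-cascade, and compare with Theorem 3. $\square$

## B. Proof of Theorems 3 and 5

A *pattern* with parameters $(N,d,q,q')$ consists of a $d$-regular bipartite graph with $N$ vertices on each side, a coloring of its edges with $q$ colors, and a matrix $\omega\in[0,1]^{N\times N}$ of rank at most $q'$. It must satisfy two conditions.

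- **(P1)** If $(x,y')$ and $(x',y)$ are edges of the same color and $(x,y)$ is an edge, then $x=x'$ and $y=y'$.
- **(P2)** The matrix $\omega$ is zero on edges and at least $1/N$ elsewhere.

**Lemma 8.** *Suppose a pattern has $d\ge16$, $Nd\le n_0$ and $q+q'+3\le r$, and let $T\ge n_0^8$. Every algorithm has regret at least $10^{-6}d\sqrt{n_0T}$ on some matrix of rank at most $r$.*

**Proof.** Put $b=\lfloor n_0/(Nd)\rfloor$ and $n'=bNd\in[n_0/2,n_0]$. Form $n'$ *groups* of $\lfloor u/n'\rfloor$ users and $n'$ *bundles* of $K$ items. Users in a group will have equal rows, and items in a bundle equal columns. Leftover rows and columns are zero.

Take $b$ copies of the graph. Attach $d$ groups to each left vertex and $d$ bundles to each right vertex. Call a group and a bundle *adjacent* if their vertices form an edge in the same copy. Each group and each bundle lies in $d^2$ adjacent pairs.

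Independently, each group and each bundle stays blank with probability $1/2$, and otherwise picks a uniform edge at its vertex. Set

$$p=\frac1{4K},\qquad \delta=\frac d{100}\sqrt{\frac{n'}T},\qquad\gamma=\frac1{4n_0^2}.$$

Since $d^2\le Nd\le n_0$ and $T\ge n_0^8$, we have $d^2\delta/\gamma\le0.04$. For group $i$ at vertex $x$ of copy $j$, and bundle $a$ at vertex $y$ of copy $j'$, define

$$M_{ia}=p\Big(1-\tfrac14\omega(x,y)-\tfrac14\sin^2\tfrac{\pi(j-j')}b+\delta\,\mathbf 1\{i,a\text{ picked edges of the same color}\}\Big).$$

The indicator has rank at most $q$. The constant and the sine term together have rank at most three. So $M$ has rank at most $r$.

These entries lie in $[p/2,2p]$, and nonadjacent pairs have value at most $p(1-\gamma/2)$. By (P1), an adjacent pair has value $p(1+\delta)$ if both members picked the edge joining them, and value $p$ otherwise.

A best list consists of one whole bundle. Each partial derivative of $f_i$ is at least $(1-2p)^{K-1}\ge1/2$. So the regret of a list $X$ is at least

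$$\tfrac12\sum_{a\in X}\big(\max_{a'}M_{ia'}-M_{ia}\big).\tag{2}$$

Let $\mathbb P$ be the joint law of the picks and the interaction, and let $\bar R$ be the regret under it. We may assume $\bar R\le\delta T$, since otherwise we are done. Let $N_{ia}$ count the displays of items of bundle $a$ to group $i$. Let $O$ be the sum of $N_{ia}$ over nonadjacent pairs, and let $O_i$ and $O^a$ be its parts in row $i$ and column $a$. By (2), $\mathbb EO\le4\delta T/(p\gamma)$.

Fix an adjacent pair $(i,a)$, joined by the edge $e$. Let $\mathcal E$ be the event that no other group or bundle picks $e$. Its probability is $(1-1/(2d))^{2(d-1)}\ge1/4$. Define two conditional laws:

- $\mathbb P_1$ conditions on $\mathcal E$ and on both $i$ and $a$ picking $e$;
- $\mathbb P_0$ conditions on $\mathcal E$ and on both being blank, so that $\mathbb P_0\le16\,\mathbb P$.

The other picks have the same law in both cases. Given them, the two matrices differ only at $(i,a)$ and at nonadjacent pairs in row $i$ or column $a$. One display of such an entry contributes at most $(p\delta)^2/(p/4)=4p\delta^2$ to the Kullback–Leibler divergence. For the laws of the interaction, the chain rule gives

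$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le64p\delta^2\,\mathbb E[N_{ia}+O_i+O^a].$$

Averaged over the $n'd^2$ adjacent pairs, this is at most

$$\frac{16\delta^2T}{n'd^2}+\frac{512\delta^3T}{\gamma n'}\le0.004.$$

By Pinsker's and Jensen's inequalities, the average total variation distance is below $0.05$.

Let $T_i$ count the arrivals of group $i$, and let

$$\mathcal F=\{T_i\ge T/(4n'),\ N_{ia}\le KT/(8n')\}.$$

Since $\mathbb ET_i\ge T/(2n')$, the first condition fails with probability at most $e^{-T/(16n')}<0.05$. By Markov's inequality, the second fails under $\mathbb P_0$ with average probability at most $128/d^2\le1/2$. So the average of $\mathbb P_1(\mathcal F)$ is at least $0.4$.

Under $\mathbb P_1$ and on $\mathcal F$, group $i$ has regret at least $p\delta KT/(16n')$, by (2). For fixed $i$, the events defining $\mathbb P_1$ are disjoint as $a$ varies, and each has probability at least $1/(16d^2)$. Therefore

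$$\bar R\ge n'd^2\cdot\frac{0.4}{16d^2}\cdot\frac{p\delta KT}{16n'}=\frac{\delta T}{2560}\ge10^{-6}d\sqrt{n_0T}.\qquad\square$$

**Proof of Theorem 3(a).** Let $N=\lfloor\min\{(r-3)/2,\sqrt{n_0}\}\rfloor$. By Behrend (1946), there is a set $V\subseteq\{1,\dots,\lfloor N/2\rfloor\}$ with no three-term arithmetic progression and with size $d\ge Ne^{-O(\sqrt{\ln N})}$.

On two copies of $\mathbb Z_N$, join $x$ to $x+v$ for $v\in V$, and give this edge the color $x+2v$. Suppose $x+2v=x'+2v'$ and $(x,x'+v')$ is an edge. Then $2v-v'\equiv v''\pmod N$ for some $v''\in V$. Since $|v'+v''-2v|<N$, equality holds in the integers. This forces $v=v'$ and $x=x'$, which is (P1).

Let $\omega$ be the indicator of non-edges, and apply Lemma 8 with $q=q'=N$. $\square$

**Proof of Theorem 3(b).** Let $k$ be the largest integer with $(k+1)2^{k+1}\le r$. On two copies of $\mathbb Z_{k+1}^k$, join $x$ to $x+v$ for $v\in\{0,1\}^k$. Give this edge the color $(v,\ell_v(x))$, where

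$$\ell_v(x)=\sum_j(-1)^{v_j}x_j \bmod (k+1).$$

Suppose $\ell_v(x)=\ell_v(x')$ and $x'+v=x+v'$ with $v'\in\{0,1\}^k$. Then $\ell_v(v'-v)=0$. But $\ell_v(v'-v)$ is the Hamming distance between $v$ and $v'$, which is at most $k$. So $v=v'$ and $x=x'$, which is (P1).

Let $\omega(x,y)$ be the fraction of coordinates $j$ with $y_j-x_j\notin\{0,1\}$. Then $q=(k+1)2^k$ and $q'=k(k+1)$, so $q+q'+3\le r$. Also $d=2^k=\Omega(r/\ln r)$, and $Nd=(2k+2)^k\le r^{1+\log_2\log_2r}$. Apply Lemma 8. $\square$

**Proof of Theorem 5.** A matrix with $m$ distinct rows has rank at most $m$, which gives the upper bound.

For the lower bounds, restrict each group to its adjacent bundles and delete the two negative terms from $M$. A row is then determined by the color picked, so there are at most $q+2\le m$ distinct rows. The proof of Lemma 8 applies with $O=0$. $\square$

## C. Technical Lemmas

We use two standard facts.

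**Lemma 9.** *Let $\hat f$ be the least-squares fit over a finite class $\mathcal F$ of $[0,1]$-valued functions, computed from $N$ i.i.d. examples with responses in $[0,1]$ and regression function $f^*$. Then, in the $L_2$ norm of the input distribution,*

$$\mathbb E\|\hat f-f^*\|^2=O\Big(\min_{f\in\mathcal F}\|f-f^*\|^2+\frac{1+\ln|\mathcal F|}N\Big).$$

**Proof.** The excess loss of $f$ is bounded by one, has mean $\|f-f^*\|^2$, and has variance at most four times its mean. By Bernstein's inequality, with probability $1-e^{-y}$ every empirical excess loss differs from its mean by at most half that mean plus $O((1+y+\ln|\mathcal F|)/N)$. Compare $\hat f$ with the best $f$ and integrate over $y$. $\square$

**Lemma 10** (Abbasi-Yadkori, Pál and Szepesvári 2011, Theorem 1, in dimension one). *Let $a_j$ be predictable and let $\zeta_j$ be adapted and conditionally 1-sub-Gaussian. Put $A=\sum_{j\le t}a_j^2$. For $\kappa,\delta>0$, with probability at least $1-\delta$,*

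$$\Big(\sum_{j\le t}a_j\zeta_j\Big)^2\le(\kappa+A)\ln\frac{\kappa+A}{\kappa\delta^2}.$$

### Proof of Lemma 6

Draws, requests, samples and outputs all range over finite sets, so Cover has finitely many deterministic strategies. By the minimax theorem and compactness of the set of mixed strategies, it suffices to attain $\mathbb E\nu(C)\ge3/4$ when the tame pair is drawn from a known, finitely supported prior.

For each pair in the support, fix the set $G$ and a factorization $Z_{ia}=\theta_i^\top x_a$ in $\mathbb R^{2r}$. A singular value decomposition gives $\|\theta_i\|^2,\|x_a\|^2\le\beta:=nT$. Let $\mathcal I$ denote the random instance together with these choices. For a column $b$, write $x_b$ for the vector of its item, and write $i\in b$ if user $i$ has an entry in it. Put

$$\bar\rho=\frac1{r\Lambda^6},\qquad\ell=r\Lambda^7,\qquad\kappa=\frac{\bar\rho}{\Lambda\beta},\qquad t_0=\lceil\Lambda^{10}r^2u'/d\rceil.$$

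Steps 1–4 construct $C$ with the help of advice that depends on $\mathcal I$. Step 5 removes the advice.

**Step 1: the advice.** We define a filtration $\mathcal G_t$ and positive semidefinite matrices $P_{i,t}$, starting from the trivial $\mathcal G_0$ and $P_{i,0}=\beta I$. The matrix $P_{i,t}$ will bound the error covariance of an estimate of $\theta_i$. Let

$$W_{i,t}=\mathbf 1\{i\in G\}\theta_i\theta_i^\top+P_{i,t}+\kappa I,\qquad Y_{i,t}=\mathbb E[W_{i,t}\mid\mathcal G_t].$$

For each column $b$ we define a set $N_{b,t}$ of retained users and the matrix

$$S_{b,t}=\kappa I+\frac1d\sum_{i\in N_{b,t}}Y_{i,t}.$$

Start with all users of $b$. While some retained user has $\operatorname{tr}(S_{b,t}^{-1}Y_{i,t})>\ell$, remove the first such user and recompute $S_{b,t}$.

At step $t\ge1$, let $b_t$ be the column of a fresh draw from $\nu$. Independently draw $k_t$ from $\{1,2,4,\dots,k_{\max}\}$ with probability proportional to $1/k_t$, where $k_{\max}$ is the least power of two that is at least $8\ell$. Then $\mathbb P(k_t=k)\ge1/(2k)$ and $\mathbb Ek_t\le\Lambda$.

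Write $x=x_{b_t}$. Let $\rho_t$ be the least number in $\{\bar\rho,2\bar\rho,4\bar\rho,\dots\}$ with $x^\top S_{b_t,t-1}x\le\rho_t$. Put

$$\Sigma_t=\frac{\rho_t}{\Lambda^2k_t}S_{b_t,t-1}^{-1},\qquad x_t'=x+g_t',\qquad x_t''=x+g_t'',$$

where $g_t'$ and $g_t''$ are fresh independent $N(0,\Sigma_t)$ vectors. The advice at step $t$ is $(\rho_t,x_t',x_t'')$. Let $\mathcal G_t$ be generated by $(b_j,k_j,\rho_j,x_j')_{j\le t}$. It contains neither the copies $x_j''$ nor any probe results.

For $i\in b_t$, write $P=P_{i,t-1}$ and define

$$v=\frac1{k_t}+3\Lambda\operatorname{tr}(\Sigma_tW_{i,t-1}),\qquad q=\mathbb E[x^\top Px+v\mid\mathcal G_t],\qquad h_{i,t}=\frac{\mathbb E[Px\mid\mathcal G_t]}q,$$

$$P_{i,t}=(I-h_{i,t}x^\top)P(I-h_{i,t}x^\top)^\top+v\,h_{i,t}h_{i,t}^\top.\tag{3}$$

For $i\notin b_t$, set $h_{i,t}=0$ and $P_{i,t}=P_{i,t-1}$.

Expanding (3) gives $\mathbb E[P_{i,t}\mid\mathcal G_t]=\mathbb E[P\mid\mathcal G_t]-q\,h_{i,t}h_{i,t}^\top$. This has two consequences. First, for every user,

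$$Y_{i,t}\preceq\tilde Y_{i,t}:=\mathbb E[W_{i,t-1}\mid\mathcal G_t],\qquad\mathbb E[\tilde Y_{i,t}\mid\mathcal G_{t-1}]=Y_{i,t-1}.\tag{4}$$

In particular $\mathbb E\operatorname{tr}W_{i,t}$ is polynomial. Second, the inequality $y^2\ge2y-1$ at $y=h_{i,t}^\top x_t'$ gives, for $i\in b_t$,

$$x_t'^\top\mathbb E[P_{i,t}\mid\mathcal G_t]\,x_t'\le\mathbb E[g_t'^\top Pg_t'+v\mid\mathcal G_t].\tag{5}$$

**Step 2: most item vectors lie in known ellipsoids.** We show that some deterministic $t^*<t_0$ satisfies

$$\mathbb P(\rho_{t^*+1}>\bar\rho)=O(1/\Lambda).\tag{6}$$

Say that user $i$ *moves* at step $t$ if $\tilde Y_{i,t}\not\preceq2Y_{i,t-1}$ or $Y_{i,t}\not\succeq Y_{i,t-1}/2$. The function $y-1-\ln y$ is nonnegative, and it exceeds $1/6$ outside $[1/2,2]$. Apply this to the eigenvalues of $\tilde Y_{i,t}$ or of $Y_{i,t}$ relative to $Y_{i,t-1}$. Since $Y_{i,t}\preceq\tilde Y_{i,t}$, we get

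$$\ln\frac{\det Y_{i,t}}{\det Y_{i,t-1}}\le\operatorname{tr}(Y_{i,t-1}^{-1}\tilde Y_{i,t})-2r-\tfrac16\mathbf 1\{i\text{ moves}\}.$$

By (4), the trace has mean $2r$. Also $Y_{i,0}\preceq3\beta I$ and $Y_{i,t}\succeq\kappa I$. So each user moves at most $12r\ln(3\beta/\kappa)\le r\Lambda$ times in expectation.

We next show that a step with $\rho_t>\bar\rho$ causes many moves in expectation. Condition on $\mathcal I$, $\mathcal G_{t-1}$ and $b=b_t$, and suppose $\rho_t>\bar\rho$. Put $\lambda_k=\rho_t\ell/k$.

The numbers $x^\top Y_{i,t-1}x$, for $i\in N_{b,t-1}$, are at most $\lambda_1$ by the removal rule. Their sum exceeds $d(\rho_t/2-\kappa\beta)$. Those that are at most $\lambda_{k_{\max}}$ contribute at most $d\rho_t/8$. Hence, for some level $k$, the numbers in $(\lambda_k,2\lambda_k]$ contribute at least $d\rho_t/(4\Lambda)$. There are then at least $dk/(8\Lambda\ell)$ of them.

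With probability at least $1/(2k)$ we have $k_t=k$. Given this, the symmetry of $g_t'$ shows that each of these users satisfies

$$x_t'^\top Y_{i,t-1}x_t'\ge\lambda_k\tag{7}$$

with probability at least $1/2$.

Define $\chi_i=\big(g_t'^\top W_{i,t-1}g_t'-\Lambda\operatorname{tr}(\Sigma_tW_{i,t-1})\big)_+$. By (5) and $x_t'=x+g_t'$,

$$x_t'^\top Y_{i,t}x_t'\le2\,\mathbb E\big[\mathbf 1\{i\in G\}Z_{ib}^2+\chi_i\mid\mathcal G_t\big]+2\kappa\beta+\frac1k+5\Lambda\operatorname{tr}(\Sigma_t\tilde Y_{i,t}).$$

Suppose a retained user satisfies (7) and does not move. Then the left side is at least $\lambda_k/2$. The last three terms are $O(\lambda_k/\Lambda)$, because $\lambda_k\ge\bar\rho/16$, $\lambda_k\ge\Lambda/k$ and $\operatorname{tr}(\Sigma_t\tilde Y_{i,t})\le2\lambda_k/\Lambda^2$. So one of the following holds:

- (i) $\mathbb E[\mathbf 1\{i\in G\}Z_{ib}^2\mid\mathcal G_t]\ge\lambda_{k_t}/10$;
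- (ii) $\mathbb E[\chi_i\mid\mathcal G_t]\ge\lambda_{k_t}/10$.

Every instance is tame, so (i) holds for at most $10d/(r\Lambda^8\lambda_k)\le10dk/(\Lambda^2\ell)$ users. Hence the conditional expected number of users who move or satisfy (ii) is at least

$$\frac1{2k}\Big(\frac{dk}{16\Lambda\ell}-\frac{10dk}{\Lambda^2\ell}\Big)\ge\frac d{64r\Lambda^8}.$$

Event (ii) has negligible unconditional probability. Indeed, given $\mathcal I,\mathcal G_{t-1},b_t,k_t$, the ratio $g_t'^\top W_{i,t-1}g_t'/\operatorname{tr}(\Sigma_tW_{i,t-1})$ is a convex combination of squared standard Gaussians. Therefore

$$\mathbb E[\chi_i/\lambda_{k_t}]\le e^{-\Omega(\Lambda)}\,\mathbb E\operatorname{tr}W_{i,t-1}/\kappa.$$

Since $\lambda_{k_t}$ is $\mathcal G_t$-measurable, Markov's inequality applies.

Comparing with the bound on the total number of moves gives

$$\sum_{t\le t_0}\mathbb P(\rho_t>\bar\rho)=O(\Lambda^9r^2u'/d).$$

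This proves (6). We stop the advice after step $t^*$.

**Step 3: a certificate for each user.** Call user $i$ *overloaded* if $\sum_{t\le t^*:\,i\in b_t}k_t>\Lambda^{16}r^2$. For every other user and every $t\le t^*$ with $i\in b_t$, probe the corresponding entry with weight $k_t$. These requests do not depend on the advice. Subtracting $\hat M$ and dividing by $\tau$ gives $y_t=\theta_i^\top x_{b_t}+\xi_t$, where $\xi_t$ is centered and sub-Gaussian with variance parameter $1/k_t$.

Fix such a user and drop the index $i$. Starting from $\hat\theta_0=0$ and $V_0=\beta I$, define

$$J_t=I-h_tx_t''^\top,\qquad\hat\theta_t=J_t\hat\theta_{t-1}+h_ty_t,\qquad U_t=2\hat\theta_t\hat\theta_t^\top+\Lambda(V_t+\kappa I),$$

$$V_t=J_tV_{t-1}J_t^\top+\Big(\frac1{k_t}+\operatorname{tr}(\Sigma_tU_{t-1})\Big)h_th_t^\top.$$

Steps with $h_t=0$ change nothing. All these quantities can be computed from the advice and the observations.

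Condition on $\mathcal I$ and $\mathcal G_{t^*}$, and write $\mathbb E'$ for the resulting expectation. Then $h_t,\Sigma_t,P_t,W_t$ and the matrices $S_{b,t}$ are fixed, while the $g_t''$ and $\xi_t$ remain independent. The error $e_t=\hat\theta_t-\theta$ has two forms:

$$e_t=(I-h_tx_{b_t}^\top)e_{t-1}+h_t(\xi_t-g_t''^\top\hat\theta_{t-1})=J_te_{t-1}+h_t(\xi_t-g_t''^\top\theta).\tag{8}$$

*The certificate is small.* For a user in $G$, we claim that $\mathbb E'e_te_t^\top\preceq P_t$ and $\mathbb E'V_t\preceq P_t$. These bounds imply $\mathbb E'\hat\theta_t\hat\theta_t^\top\preceq2W_t$, and hence

$$\mathbb E'U_t\preceq2\Lambda W_t.\tag{9}$$

The claim holds at $t=0$. By the first form in (8) and the definition of $V_t$, both expectations obey recursion (3) with $v$ replaced, respectively, by

$$\mathbb E'\xi_t^2+\operatorname{tr}(\Sigma_t\mathbb E'\hat\theta_{t-1}\hat\theta_{t-1}^\top)\qquad\text{and}\qquad\frac1{k_t}+\operatorname{tr}\big(\Sigma_t\mathbb E'[V_{t-1}+U_{t-1}]\big).$$

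By induction both are at most $v$, which proves the claim.

*The certificate is valid.* We claim that w.h.p., for every user who is not overloaded (whether in $G$ or not) and every column $b$,

$$\theta^\top S_{b,t^*}^{-1}\theta\le\operatorname{tr}(S_{b,t^*}^{-1}U_{t^*}).\tag{10}$$

Put $\sigma_t^2=1/k_t+\theta^\top\Sigma_t\theta$. Define $V_0^*=\beta I$ and $V_t^*=J_tV_{t-1}^*J_t^\top+\sigma_t^2h_th_t^\top$. Since $\theta\theta^\top\preceq(\beta/\kappa)W_t$, the same induction gives $\mathbb E'V_t^*\preceq(\beta/\kappa)P_t$. So $\mathbb E\operatorname{tr}V_t^*$ is polynomial, and $\kappa+\operatorname{tr}V_t^*\le\kappa e^{\Lambda/10}$ w.h.p.

Fix $t$ and a unit vector $w$, and write $\Pi_j=J_t\cdots J_{j+1}$, with $\Pi_t=I$. The second form in (8) and the definition of $V_t^*$ give

$$w^\top e_t=-w^\top\Pi_0\theta+\sum_{j\le t}(w^\top\Pi_jh_j)(\xi_j-g_j''^\top\theta),$$

$$w^\top V_t^*w=\beta\|\Pi_0^\top w\|^2+\sum_{j\le t}\sigma_j^2(w^\top\Pi_jh_j)^2.$$

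Reveal the steps in *reverse* order. Then $w^\top\Pi_jh_j$ is predictable, and $\xi_j-g_j''^\top\theta$ is sub-Gaussian with variance parameter $\sigma_j^2$. Apply Lemma 10 with $\delta=e^{-\Lambda/20}$ to the sum, and Cauchy–Schwarz to the first term. W.h.p. this gives $(w^\top e_t)^2\le\frac\Lambda2w^\top(V_t^*+\kappa I)w$, and therefore

$$(w^\top\theta)^2\le w^\top\big(2\hat\theta_t\hat\theta_t^\top+\Lambda(V_t^*+\kappa I)\big)w.\tag{11}$$

Take a union bound over users, over an eigenbasis of $\Sigma_{t+1}$ for each $t<t^*$, and over an eigenbasis of each $S_{b,t^*}$ for $t=t^*$. If $V_t^*\preceq V_t$, then (11) gives $\theta^\top\Sigma_{t+1}\theta\le\operatorname{tr}(\Sigma_{t+1}U_t)$, so $V_{t+1}^*\preceq V_{t+1}$. By induction $V_{t^*}^*\preceq V_{t^*}$, and (11) at $t^*$ yields (10).

**Step 4: the covering set.** Let $C^*$ contain the entry of user $i$ in column $b$ if $i$ is overloaded, or $i\notin N_{b,t^*}$, or

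$$\bar\rho\operatorname{tr}(S_{b,t^*}^{-1}U_{i,t^*})\ge1/4.\tag{12}$$

Consider a fresh draw $(i,b)$ from $\nu$. By (6), $x_b^\top S_{b,t^*}x_b\le\bar\rho$ with probability $1-O(1/\Lambda)$. In that case Cauchy–Schwarz gives

$$1/4\le Z_{ib}^2\le\bar\rho\,\theta_i^\top S_{b,t^*}^{-1}\theta_i.$$

Together with (10), this shows that $\mathbb E\nu(C^*)\ge1-O(1/\Lambda)$.

We bound the expected size of $C^*$ in three parts.

- The sum of all users' loads has expectation at most $t_0\Lambda d\le2\Lambda^{11}r^2u'$. So at most $2u'/\Lambda^5$ users are overloaded in expectation. By balance, these users and those outside $G$ hold $O(|E|/\Lambda^5)$ entries in expectation.
- Each removal in the definition of $N_{b,t^*}$ lowers $\ln\det S_{b,t^*}$ by at least $\ell/d$. By Jensen's inequality the expected total decrease is at most $r\Lambda$. So a column loses at most $d/\Lambda^6$ users in expectation.
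- We have $\sum_{i\in N_{b,t^*}}\operatorname{tr}(S_{b,t^*}^{-1}Y_{i,t^*})\le2rd$. By (9) and Markov's inequality, the expected number of remaining users in a column who satisfy (12) is at most $4\bar\rho\cdot2\Lambda\cdot2rd=16d/\Lambda^5$.

There are at most $|E|/d$ columns, so $\mathbb E|C^*|=O(|E|/\Lambda^5)$.

**Step 5: removing the advice.** Let $\mathcal A$ be all the advice, and let $\mathcal O$ consist of $(b_t,k_t)_{t\le t^*}$ and the probe results. The set $C^*$ is a function of $(\mathcal A,\mathcal O)$.

Consider a reference law for $\mathcal A$ given $\mathcal O$ that does not use $\mathcal I$. At each step it sets $\rho_t=2^j\bar\rho$ with probability $2^{-j-1}$, computes $\Sigma_t$ from the earlier advice, and draws $x_t'$ and $x_t''$ independently from $N(0,\Sigma_t)$. Mutual information is at most the expected divergence from any such reference law. By the chain rule,

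$$I(\mathcal I;\mathcal A\mid\mathcal O)\le\sum_{t\le t^*}\mathbb E\Big[\ln\frac{2\rho_t}{\bar\rho}+x_{b_t}^\top\Sigma_t^{-1}x_{b_t}\Big]=O(t_0\Lambda^3).$$

Here we used that $\mathbb E\rho_t/\bar\rho$ is polynomial and that $x_{b_t}^\top\Sigma_t^{-1}x_{b_t}\le\Lambda^2k_t$.

Let $z_1,z_2,\dots$ be $t_0\Lambda^4$ further draws from $\nu$. The total number of draws is at most $n_1$. Given $\mathcal I$, these draws are independent of $(\mathcal A,\mathcal O)$. So

$$\sum_jI(z_j;\mathcal A\mid\mathcal O,z_{<j})\le I(\mathcal I;\mathcal A\mid\mathcal O),$$

and for some deterministic $j$ the summand is $O(1/\Lambda)$.

The procedure observes $(\mathcal O,z_{<j})$, draws $\tilde{\mathcal A}$ from the conditional law of $\mathcal A$, and forms $\tilde C=C^*(\tilde{\mathcal A},\mathcal O)$. This uses no advice. By Pinsker's inequality, $(\tilde{\mathcal A},\mathcal O,z_j)$ is within total variation distance $O(\Lambda^{-1/2})$ of $(\mathcal A,\mathcal O,z_j)$. Hence

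$$\mathbb E\nu(\tilde C)=\mathbb P(z_j\in\tilde C)\ge1-O(\Lambda^{-1/2}).$$

The set $\tilde C$ has the same law as $C^*$, so its size exceeds $|E|/\Lambda^3$ with probability $O(\Lambda^{-2})$. The procedure returns the empty set in that case and $\tilde C$ otherwise. For large $c_0$ this gives $\mathbb E\nu(C)\ge3/4$. $\square$
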